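# Conditional lower bounds for the parameter search in the deterministic sparse FFT

Claude

*Autonomous unpublished manuscript*

**Abstract** The sparse FFT of Plonka, Wannenwetsch, Cuyt and Lee stabilizes its Vandermonde systems by multiplying $M$ known indices modulo $N=2^J$ by a parameter $\sigma$. The best minimal distance obtainable in this way lies between $N/M^2$ and $N/M$. We prove that it is NP-hard to distinguish the two ends of this range, namely distance at least $(1-\varepsilon)N/M$ from distance at most $N/M^{2-\varepsilon}$. Unless NP = RP, no polynomial-time algorithm can guarantee condition number $\exp(M^{1/2-\varepsilon})$ for the square system, even when some parameter gives condition number at most $1+\varepsilon$. The exponents $2$ and $1/2$ are optimal. Under the strong exponential time hypothesis, the distance problem cannot be solved in time $N^{1-\varepsilon}M^{\mathcal O(1)}$, so that trying all parameters is essentially optimal in its dependence on $N$.

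**Keywords** Sparse FFT · Vandermonde matrices · Condition number · Hardness of approximation

**Mathematics Subject Classification (2020)** 65T50 · 15A12 · 68Q17

## 1 Introduction

A sparse FFT is useful because its cost depends mainly on the sparsity $M$ and only weakly on the length $N$. Every auxiliary computation has to respect this budget, including the choice of samples that makes the method stable. We ask how good this choice can be.

Let $N=2^J$, $\omega_N:=\mathrm e^{-2\pi\mathrm i/N}$, and let $I=\{n_1,\dots,n_M\}\subset\mathbb Z_N$ with $M\ge 2$. The algorithm in [12] solves linear systems with the matrices
$$\mathbf V_{M',M}(\sigma):=\big(\omega_N^{\sigma pn_k}\big)_{p=0,\,k=1}^{M'-1,\,M},\qquad M'\ge M,$$
where $\sigma\in\{1,\dots,N-1\}$ may be chosen after $I$ is known. We write $\kappa(\sigma)$ for the spectral condition number $\kappa_2$ of the square matrix $\mathbf V_{M,M}(\sigma)$. With $\|y\|$ denoting the distance from $y$ to the nearest integer, put
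$$d_\sigma:=N\min_{k\ne l}\|\sigma(n_k-n_l)/N\|,\qquad d:=\max_\sigma d_\sigma .$$
Theorem 3.2 in [12] states that $N/M^2\le d\le N/M$. Section 4 of that paper seeks a parameter with large $d_\sigma$. It gives an exact method, which examines on the order of $N$ candidates, and two fast heuristics. A further heuristic, combined with additional rows, is developed in [11].

We show that, under standard complexity assumptions, no fast method can have a much better guarantee than a random choice of $\sigma$. This remains true if the input is promised to admit an almost unitary system, up to scaling. For $0<\varepsilon<1/2$ we call $(N,I)$ **$\varepsilon$-good** if $M^2<N$ and some odd $\sigma$ satisfies
$$d_\sigma\ge(1-\varepsilon)N/M\qquad\text{and}\qquad\kappa(\sigma)\le1+\varepsilon .$$
Polynomial time always means polynomial in the input size, that is, in $M$ and $\log N$. The table summarizes Theorems 3.4 and 5.2.

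| Achievable in polynomial time on all inputs | Not achievable in polynomial time on all $\varepsilon$-good inputs | Assumption for the lower bound |
|---|---|---|
| $d_\sigma\ge N/(2M^2)$ | $d_\sigma>N/M^{2-\varepsilon}$ | P ≠ NP |
| $d_\sigma\ge N/(2M^2)$ | $d_\sigma\ge h(M)N/M^2$, where $h(M)/\log M\to\infty$ | exponential time hypothesis |
| $\kappa(\sigma)\le\exp(\mathcal O(\sqrt M\log M))$, with probability $1/2$ | $\kappa(\sigma)\le\exp(M^{1/2-\varepsilon})$, with probability $1/2$ | NP ≠ RP |

In these lower bounds $N$ is superpolynomial in $M$, as it must be, since $d$ can be computed with $\mathcal O(NM\log M)$ operations. Theorem 4.2 addresses the dependence on $N$. Under the strong exponential time hypothesis, time $N^{1-\varepsilon}M^{\mathcal O(1)}$ does not suffice to distinguish $d\ge(1-\varepsilon)N/M$ from $d\le N/M^{2-\varepsilon}$. For $M\approx N^\delta$ with $0<\delta<1/4$, neither does time $N^{1-3\delta-\varepsilon}$. When $\delta<1/5$, the parameter search is therefore more expensive than the $\mathcal O(M^2\log N)$ transform that it is meant to stabilize.

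The existence of well distributed dilates was studied by Alon and Peres [1] and by Konyagin, Ruzsa and Schlag [8]. The latter show that the worst-case discrepancy of the best real dilate has order $\sqrt M$, up to logarithmic factors. Sets all of whose dilates contain large clusters are constructed in [2, 8], and the poor conditioning caused by unevenly spaced knots is analyzed in [10]. These results describe when good parameters exist, whereas our lower bounds concern inputs on which an excellent parameter exists but cannot be found.

On the computational side, Lagarias [9] proved NP-hardness for simultaneous Diophantine approximation, where multiples have to be close to integers. Hardness of selecting a submatrix of a general matrix by volume or by condition number is shown in [3, 7]. There the reduction is free to design the matrix, while here the matrix is the Fourier matrix and the rows depend on a single parameter. We are not aware of an earlier complexity lower bound for the parameter problem of [11, 12]. Our upper bounds use known techniques [1, 4, 8, 13] and serve to show that the exponents are sharp.

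Section 2 gives criteria for close knots and for large condition numbers. Section 3 encodes a satisfiability problem in an almost equidistant configuration. Section 4 contains the lower bounds in terms of $N$. Section 5 provides the matching algorithms and some final remarks.

## 2 Close knots and large condition numbers

Let $\mathbb T:=\mathbb R/\mathbb Z$, with the metric given by $\|\cdot\|$, and let $e(y):=\mathrm e^{-2\pi\mathrm iy}$. Both reductions rest on the following lemma. It turns the violation of a coarse condition into a pair of knots at the much finer distance $1/q$. Its hypotheses prescribe $\mathcal O(mq)$ differences, which a set with far fewer elements can provide.

**Lemma 2.1** *Let $q\ge2$ divide $N$, put $u:=N/q$, and let $0<\gamma\le1/2$. Let $v_1,\dots,v_m$ be integers not divisible by $u$, and let $F_1,\dots,F_m\subset\mathbb T$. Suppose that the difference set $I-I\subset\mathbb Z_N$ contains*

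- (A) *$au$ for all integers $a$ with $\|a/q\|\ge\gamma$;*
- (B) *$v_t-au$ for all $t$ and all integers $a$ with $\operatorname{dist}(a/q,F_t)\le\gamma$.*

*If for every real $\theta$ there is a $t$ with $\theta v_t\in F_t$, then $d\le N/q$.*

*Proof* All residues in (A) and (B) are nonzero, so they are differences of distinct indices. By (A) we have $N/2\in I-I$. Hence $d_\sigma=0$ for even $\sigma$.

Let $\sigma$ be odd, and choose $\bar\sigma$ with $\sigma\bar\sigma\equiv1\pmod q$ and $|\bar\sigma|\le q/2$. Then $\sigma\bar\sigma u\equiv u\pmod N$. If $|\bar\sigma|\ge\gamma q$, then $\bar\sigma u\in I-I$ by (A), and so $d_\sigma\le u$.

Otherwise, put $\theta:=\bar\sigma\sigma/N$ and take $t$ with $\theta v_t\in F_t$. Let $b$ be an integer nearest to $\sigma v_t/u$, and set $a:=\bar\sigma b$. Then
$$\Big|\frac aq-\theta v_t\Big|=\frac{|\bar\sigma|}q\,\Big|b-\frac{\sigma v_t}u\Big|\le\frac\gamma2 .$$
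By (B), $v_t-au\in I-I$. Since $\sigma(v_t-au)\equiv\sigma v_t-bu\pmod N$, we obtain $d_\sigma\le u/2$. □

A single pair of knots at distance about $M^{-2}$ only forces a polynomially large condition number. For larger bounds we use the classical relation between power sums and the logarithm of the knot polynomial.

**Lemma 2.2** *Let $s_\nu:=\sum_{n\in I}e(\nu\sigma n/N)$. Then, for every integer $\nu\ge1$,*
$$1+\sqrt M\,\kappa(\sigma)\ge\exp\big(|s_\nu|/(2\nu)\big).$$

*Proof* We may assume that $\mathbf V:=\mathbf V_{M,M}(\sigma)$ is invertible. Let $z_k:=e(\sigma n_k/N)$, $P(z):=\prod_k(z-z_k)$ and $f(x):=\log|P(\mathrm e^{2\pi\mathrm ix})|$. The Fourier expansion of $\log|1-z|$ gives
$$\int_0^1f(x)\,\mathrm dx=0,\qquad\int_0^1f(x)\,\mathrm e^{2\pi\mathrm i\nu x}\,\mathrm dx=-\frac{s_\nu}{2\nu}.$$
Integrating $f$ against the probability density $1+\operatorname{Re}(\zeta\mathrm e^{2\pi\mathrm i\nu x})$, with a suitable $\zeta$ of modulus one, shows that $\max f\ge|s_\nu|/(2\nu)$.

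Let $\mathbf c\in\mathbb C^M$ be the coefficient vector of $z^M-P(z)$. Then $\mathbf V^T\mathbf c=(z_k^M)_k$ has norm $\sqrt M$. Since $\|\mathbf V\|_2\ge\sqrt M$, it follows that $\kappa(\sigma)\ge\|\mathbf c\|_2$. Finally, $|P(z)|\le1+\sqrt M\|\mathbf c\|_2$ for $|z|=1$. □

We recall two hypotheses from [5, 6], both for deterministic algorithms and formulas with $r$ variables. The *exponential time hypothesis* (ETH) says that, for some $c>0$, 3-SAT cannot be solved in time $\mathcal O(2^{cr})$. The *strong exponential time hypothesis* (SETH) says that for every $c<1$ there is a clause width $w$ such that $w$-SAT cannot be solved in time $\mathcal O(2^{cr})$.

All lower bounds below also apply to algorithms that are only required to work for sufficiently large $M$. On inputs that violate a promise, an algorithm is stopped when its time bound is reached.

## 3 Hardness for almost equidistant knots

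**Idea of the construction** We start from a configuration whose Vandermonde matrix is almost a multiple of a unitary matrix. Certain pairs of indices $n\pm N/8$ are then replaced by $n\pm v_t$. A parameter encoding a satisfying assignment moves each new pair almost exactly to the old positions, possibly in reversed order. If no satisfying assignment exists, the new pairs produce close knots and large power sums.

The starting configuration cannot be a regular polygon, because Lemma 2.1 requires many distinct differences. We therefore displace the vertices by amounts that range over a full grid step. A standard logarithmic cutoff makes this possible at almost no cost in conditioning.

**Lemma 3.1** *For $0<\varepsilon<1/2$ there is a continuous, piecewise linear function $\varphi:\mathbb T\to[0,1]$ with rational breakpoints and slopes, with $\varphi(0)=1$ and $\varphi(x)=0$ for $\|x\|\ge1/512$, such that the following holds for all sufficiently large $M$. If $|\xi_k|\le M^{-2/3}$, then the points*
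$$x_k:=\frac{k+\varphi(k/M)+\xi_k}M,\qquad k\in\mathbb Z_M,$$
*have mutual distances at least $(1-\varepsilon)/M$, and the square matrix $\mathbf V=(e(px_k))_{p,k=0}^{M-1}$ has condition number at most $1+\varepsilon$.*

*Proof* 1. For an integer $T\ge1$ put
$$\rho_s:=2^{-8-s},\qquad\psi_s(x):=\max\{0,1-\|x\|/\rho_s\},\qquad\varphi:=\frac1T\sum_{s=1}^T\psi_s .$$
This function has Lipschitz constant at most $\Lambda:=2^{8+T}$. From $\|\psi_s\|_{L^2}^2\le\rho_s$ and $\|\psi_s'\|_{L^2}^2=2/\rho_s$ we get
$$\|\psi_s(\cdot+h)-\psi_s\|_{L^2}\le2|h|^{1/2}\mu_s(h),\qquad\mu_s(h):=\min\{|h|/\rho_s,\ \rho_s/|h|\}^{1/2}.$$
Two geometric series give $\sum_s\mu_s(h)\le7$, and $\int_{\mathbb R}\mu_s(h)\,\mathrm dh/|h|=8$. Therefore
$$E:=\iint_{\mathbb T^2}\frac{|\varphi(x)-\varphi(y)|^2}{\|x-y\|^2}\,\mathrm dx\,\mathrm dy\le\frac4{T^2}\int_{\mathbb R}\Big(\sum_s\mu_s(h)\Big)^2\frac{\mathrm dh}{|h|}\le\frac{224}T .$$
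We fix $T$ such that $2\pi^2E\le\varepsilon^2/8$.

2. Write $\delta_k:=\varphi(k/M)+\xi_k$ and $D_{kl}:=M\|(k-l)/M\|$. For $k\ne l$ and large $M$,
$$|\delta_k-\delta_l|\le(\Lambda/M+2M^{-2/3})D_{kl}\le\varepsilon D_{kl}.$$
Thus $M\|x_k-x_l\|\ge(1-\varepsilon)D_{kl}$, which proves the separation.

The matrix $\mathbf G:=\mathbf V^*\mathbf V/M$ has ones on its diagonal, and for $k\neq l$,
$$|G_{kl}|=\frac{|\sin\pi(\delta_k-\delta_l)|}{M|\sin\pi(x_k-x_l)|}\le\frac{\pi|\delta_k-\delta_l|}{D_{kl}} .$$
Hence
$$\|\mathbf G-\mathbf{Id}\|_F^2\le\frac{2\pi^2}{M^2}\sum_{k\ne l}\frac{|\varphi(k/M)-\varphi(l/M)|^2}{\|(k-l)/M\|^2}+\mathcal O(M^{-1/3}).$$
The first term tends to $2\pi^2E$, since the integrand defining $E$ is bounded and continuous off the diagonal. For large $M$ we obtain $\|\mathbf G-\mathbf{Id}\|_2\le\varepsilon/2$, and so $\kappa_2(\mathbf V)^2\le(1+\varepsilon/2)/(1-\varepsilon/2)\le(1+\varepsilon)^2$. □

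We reduce from not-all-equal 3-SAT, which is NP-complete [15]. With variables $y_1,\dots,y_r\in\{\pm1\}$, a clause requires a sum $\pm y_i\pm y_j\pm y_k$ to lie in $\{\pm1\}$. Let $\ell_1,\dots,\ell_m$ be the list of the $r$ coordinate forms $y_i$ and all clause forms. The instance is satisfiable exactly if some $\mathbf y$ has $\ell_t(\mathbf y)\in\{\pm1\}$ for all $t$.

For a power of two $q\ge8$, set
$$N:=4q^{r+1},\qquad u:=N/q,\qquad v_t:=\ell_t(1,q,\dots,q^{r-1}).\tag{3.1}$$
Then $0<|v_t|<u/2$, because $|v_t|\le3q^{r-1}$ and $v_t$ is congruent to $\pm1$ or $\pm3$ modulo $q-1$.

**Lemma 3.2** (i) *Let $\tau$ be an odd multiple of $1/8$. If some real $\theta$ satisfies*
$$\min\{\|\theta v_t-\tau\|,\ \|\theta v_t+\tau\|\}<1/16\qquad\text{for all }t,\tag{3.2}$$
*then the instance is satisfiable.*

(ii) *If $\mathbf y$ is a satisfying assignment, then some $\sigma\equiv1\pmod q$ has $\|\sigma v_t/N-\ell_t(\mathbf y)/8\|\le3/(2q)$ for all $t$.*

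*Proof* (i) The coordinate forms give signs $y_i$ with $\|\theta q^{i-1}-y_i\tau\|<1/16$. Hence $\|\theta v_t-\ell_t(\mathbf y)\tau\|<3/16$ for all $t$. By (3.2), one of the two numbers $\|(\ell_t(\mathbf y)\pm1)\tau\|$ is smaller than $1/4$. Since $\|2\tau\|=1/4$ and $\|4\tau\|=1/2$, this excludes $\ell_t(\mathbf y)=\pm3$.

(ii) Put $\theta_0:=\frac18\sum_iy_iq^{1-i}$. As $8$ divides $q$, we have $\|\theta_0q^{i-1}-y_i/8\|\le1/(8(q-1))\le1/(4q)$. Choose $\sigma\equiv1\pmod q$ with $\|\sigma/N-\theta_0\|\le q/N$. Replacing $\theta_0$ by $\sigma/N$ adds an error of at most $q^r/N=1/(4q)$ for each $i$. The claim follows because each form has at most three terms. □

We call $\sigma$ a *certificate* if it is odd and (3.2) holds with $\theta=\sigma/N$ and $\tau=\sigma/8$. This can be checked in polynomial time, and only satisfiable instances have certificates.

**Theorem 3.3** *For $0<\varepsilon<1/2$ there is a constant $C$ with the following property. Let an instance $\ell_1,\dots,\ell_m$ and a power of two $M\ge Cm^3$ be given. Then there are $q$ and $N=2^J$ as in (3.1), with $J\le6m\log_2M$, and $M$-element sets $I_{\mathbf X}\subset\mathbb Z_N$ depending on a vector $\mathbf X$ of at most $M$ signs. They are computable in time $M(m\log M)^{\mathcal O(1)}$ and satisfy:*

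1. *If the instance is satisfiable, then $(N,I_{\mathbf X})$ is $\varepsilon$-good for every $\mathbf X$.*
2. *If it is unsatisfiable, then $d\le CmN/M^2$ for every $\mathbf X$.*
3. *For uniformly random $\mathbf X$, with probability at least $1-1/N$, every $\sigma$ that is not a certificate satisfies*
$$1+\sqrt M\,\kappa(\sigma)\ge\exp\Big(\frac{\sqrt M}{Cm^{3/2}\log M}\Big).\tag{3.3}$$

*Proof* 1. *The starting configuration.* Take $\varphi$ and its Lipschitz bound $\Lambda$ from Lemma 3.1. Let $H$ be the least power of two exceeding $9m$, let $g$ be the largest power of two not exceeding $M/(2H\Lambda)$, and put $q:=gM$. Then $H\le18m$. If $C$ is large enough,
$$8H\mid M,\qquad g\ge2M^{2/3},\qquad\frac{M^2}{72\Lambda m}<q\le M^2.\tag{3.4}$$
In particular, $M^2<N$ and $J\le6m\log_2M$. For $k\in\mathbb Z_M$ define
$$p_k:=gk+\lfloor g\varphi(k/M)\rfloor\in\mathbb Z_q,\qquad B:=\{k:\|k/M\|<1/512\}.$$
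The $p_k$ are distinct, by Lemma 3.1. We have $p_k=gk$ for $k\notin B$, and $\|p_k/q\|\le1/256$ for $k\in B$. We claim that
$$\{p_k:k\in B\}\ \text{ meets every residue class modulo }gH.\tag{3.5}$$
Indeed, let $b\in\{0,\dots,g-1\}$. By continuity, $g\varphi$ takes the value $b+1/2$. Thus $b<g\varphi<b+1$ on an open interval of length $1/(g\Lambda)\ge2H/M$. This interval contains $H$ consecutive points $k/M$. All of them have $k\in B$ and $p_k=gk+b$, which proves (3.5).

2. *The index set.* Choose distinct nonzero residues $h(t,j)$ modulo $H$ for $1\le t\le m$ and $0\le j\le8$. Put
$$\Gamma_{t,j}:=\Big\{k\in\mathbb Z_M:\ k\equiv h(t,j)\ (\mathrm{mod}\ H),\quad\Big\|\frac kM-\frac j8\Big\|<\frac18,\quad k-\frac M8\notin B,\quad k+\frac M8\notin B\Big\}.$$
The pairs $\{k-M/8,\ k+M/8\}$, with $k$ in the union of these sets, are pairwise disjoint. For centers in different sets this follows by reduction modulo $H$. Two centers in the same set cannot differ by $M/4$, since they lie in an open arc of length $M/4$. Moreover, no pair contains an element of $B$ or a multiple of $H$.

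Start with the set $\{up_k:k\in\mathbb Z_M\}$. To *switch* $k\in\Gamma_{t,j}$ means to replace the two indices
$$up_{k\pm M/8}=ugk\pm N/8\qquad\text{by}\qquad ugk\pm v_t .$$
We switch every $k\in\Gamma_{t,j}$ with $j\le7$. Each $k\in\Gamma_{t,8}$ has its own sign $X_k$ and is switched if $X_k=1$. The resulting set is $I=I_{\mathbf X}$. Since $0<|v_t|<u/2$, a new index is not a multiple of $u$, and the nearest multiple of $u$ determines its center $k$. Hence $I$ has exactly $M$ elements. The time bound is immediate from the construction.

3. *Satisfiable instances.* Take $\sigma$ from Lemma 3.2(ii). Multiplication by $\sigma$ fixes all multiples of $u$ modulo $N$. After division by $N$, it sends each switched pair to the two points $k/M\pm1/8$, in some order and with errors at most $3/(2q)$. Thus $\sigma I/N$ has the form in Lemma 3.1, with $|\xi_k|\le2/g\le M^{-2/3}$. This proves the first assertion.

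4. *Unsatisfiable instances.* We apply Lemma 2.1 with $\gamma:=1/64$ and
$$F_t:=F:=\{y:\|y-1/8\|\ge1/16,\ \|y+1/8\|\ge1/16\}.$$
By Lemma 3.2(i), every real $\theta$ has $\theta v_t\in F$ for some $t$.

To check (A), let $\|a/q\|\ge\gamma$. By (3.5) there is an $l\in B$ with $p_l-a=gk$ and $k\equiv0\pmod H$. We have $\|k/M\|\ge\gamma-1/256$, so $k\notin B$. Neither $k$ nor $l$ belongs to a pair. Hence $au=up_l-up_k\in I-I$.

To check (B), let $\operatorname{dist}(a/q,F)\le\gamma$. Choose $j\le7$ with $\|a/q+j/8\|\le1/16$. By (3.5) there is an $l\in B$ with $p_l-a=gk$ and $k\equiv h(t,j)\pmod H$. Since $\|k/M+a/q\|\le1/256$,
$$\Big\|\frac kM-\frac j8\Big\|<\frac18,\qquad\Big\|\frac kM\pm\frac18\Big\|\ge\frac1{16}-\frac1{64}-\frac1{256}>\frac1{512}.$$
Thus $k\in\Gamma_{t,j}$, and $v_t-au=(ugk+v_t)-up_l\in I-I$. Lemma 2.1 and (3.4) give the second assertion.

5. *The condition number.* We use the small ball estimate [14, Corollary 2.4], attributed there to Latała, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann. There is an absolute $c_0>0$ such that, for a fixed nonzero real matrix $\mathbf A$, a fixed vector $\mathbf b$, and a vector $\mathbf Y$ of independent uniform signs,
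$$\mathbb P\big(\|\mathbf A\mathbf Y+\mathbf b\|_2<\tfrac12\|\mathbf A\|_F\big)\le2\exp\big(-c_0\|\mathbf A\|_F^2/\|\mathbf A\|_2^2\big).\tag{3.6}$$
The estimate extends to complex $\mathbf A$ and $\mathbf b$, since stacking real and imaginary parts preserves the Frobenius norm and does not increase the spectral norm.

Let $W:=C_0J$, where the absolute constant $C_0$ is a multiple of $64$ so large that $2\exp(-c_0W/128)\le N^{-2}$. Since $WH=\mathcal O(m^2\log M)$, we have $W\le M/H$ if $C$ is large enough.

Property (A) holds for every instance, so even parameters give singular matrices. Fix an odd $\sigma$ that is not a certificate, and put $\tau:=\sigma/8$. For some $t$, the number $\beta:=\sigma v_t/N$ satisfies $\|\beta\pm\tau\|\ge1/16$ for both signs. Condition on all $X_k$ with $k\notin\Gamma_{t,8}$.

The pair with center $k\in\Gamma_{t,8}$ contributes $2e(\nu\sigma k/M)\cos2\pi\nu\beta$ to $s_\nu$ if it is switched, and $2e(\nu\sigma k/M)\cos2\pi\nu\tau$ otherwise. Therefore $(s_\nu)_{\nu=1}^W=\mathbf A\mathbf Y+\mathbf b$, where $\mathbf b$ is fixed, $\mathbf Y=(X_k)_{k\in\Gamma_{t,8}}$, and
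$$A_{\nu k}=\lambda_\nu\,e(\nu\sigma k/M),\qquad\lambda_\nu:=\cos2\pi\nu\beta-\cos2\pi\nu\tau .$$
The indices $k$ lie in one class modulo $H$, and the numbers $\nu\sigma$ are distinct modulo $M/H$. So $\mathbf A$ arises from a submatrix of the Fourier matrix of order $M/H$ by multiplying the rows by numbers of modulus at most $2$. This gives $\|\mathbf A\|_2^2\le4M/H$.

On the other hand, $|\sum_{\nu=1}^W\cos2\pi\nu x|\le1/(2\|x\|)$ and $4\mid W$ imply
$$\sum_{\nu=1}^W\lambda_\nu^2\ge\sum_{\nu=1}^W\big(\cos^22\pi\nu\tau-\cos2\pi\nu(\beta-\tau)-\cos2\pi\nu(\beta+\tau)\big)\ge\frac W2-16\ge\frac W4 .$$
The set $\Gamma_{t,8}$ contains all $k$ of its residue class with $\|k/M\|\le1/16$, so it has at least $M/(8H)$ elements. Hence $\|\mathbf A\|_F^2\ge WM/(32H)$.

By (3.6), with probability at least $1-N^{-2}$ we have $\sum_{\nu\le W}|s_\nu|^2\ge WM/(128H)$. In that case $|s_\nu|\ge\sqrt{M/m}/48$ for some $\nu\le W\le6C_0m\log_2M$, and Lemma 2.2 yields (3.3). A union bound over $\sigma$ completes the proof. □

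**Theorem 3.4** *Fix $0<\varepsilon<1/2$.*

(a) *It is NP-hard to distinguish $\varepsilon$-good inputs from inputs with $d\le N/M^{2-\varepsilon}$.*

(b) *Unless NP = RP, no randomized polynomial-time algorithm finds, on every $\varepsilon$-good input and with probability at least $1/2$, a parameter with $\kappa(\sigma)\le\exp(M^{1/2-\varepsilon})$.*

(c) *Assume ETH, and let $h(M)/\log M\to\infty$. Then no deterministic polynomial-time algorithm finds a parameter with $d_\sigma\ge h(M)N/M^2$ on every $\varepsilon$-good input.*

*Proof* For (a) and (b), let $M$ be the least power of two above $C'm^{4/\varepsilon}$, where $C'=C'(\varepsilon)$ is large. The construction in Theorem 3.3 then takes polynomial time. We have $Cm\le M^\varepsilon$, so any fixed choice of $\mathbf X$ proves (a).

For this $M$, inequality (3.3) implies $\kappa(\sigma)>\exp(M^{1/2-\varepsilon})$. Given an algorithm as in (b), run it on $I_{\mathbf X}$ with random $\mathbf X$, and accept if its output is a certificate. Satisfiable instances are accepted with probability at least $1/2-1/N\ge1/4$, and unsatisfiable ones are never accepted. Hence NP = RP.

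For (c), recall that 3-SAT reduces to not-all-equal 3-SAT with a linear increase in size. One replaces each clause $a\vee b\vee c$ by the clauses $(a,b,x)$ and $(\neg x,c,z)$, with a new variable $x$ for each clause and one common new variable $z$. By the sparsification lemma [6], ETH therefore gives $c_1>0$ such that our instances cannot be decided in time $\mathcal O(2^{c_1m})$.

Suppose that an algorithm as in (c) runs in time $\mathcal O((MJ)^c)$ with $c\ge1$. Take $M:=2^{\lceil c_1m/(2c)\rceil}$. For large $m$ we have $M\ge Cm^3$ and $h(M)>Cm$. The output then satisfies $d_\sigma>CmN/M^2$ exactly if the instance is satisfiable. Since $d_\sigma$ can be computed by sorting, this decides the instance in time $2^{c_1m/2}m^{\mathcal O(1)}$, a contradiction. □

**Remark 3.5** Additional rows, as proposed in [11] and [12, Remark 2.5], do not remove the difficulty. Applying $\mathbf V_{M',M}(\sigma)$ to the difference of the unit vectors belonging to two closest knots shows that its smallest singular value is at most $2\pi(d_\sigma/N)(M'^3/6)^{1/2}$. Hence
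$$M'\,\kappa_2(\mathbf V_{M',M}(\sigma))\ge N/(3d_\sigma).$$
Now use Theorem 3.4(a) with $\varepsilon/2$. Unless P = NP, no deterministic polynomial-time algorithm can choose $\sigma$ and $M'$ on all $\varepsilon$-good inputs so that the number of rows times the condition number is at most $M^{2-\varepsilon}$. The optimal value of this product on such inputs is at most $(1+\varepsilon)M$.

## 4 Cost of the parameter search

The encoding (3.1) uses about $2\log_2M$ binary digits of $\sigma$ for each variable. For a lower bound close to $N$ we can afford only $1+o(1)$ digits per variable. We therefore pass to systems of incongruences
$$x\not\equiv a_t\pmod{b_t},\qquad t=1,\dots,m,\tag{4.1}$$
where all $b_t\ge 2$ divide a given integer $Q$. The encoding of formulas in such systems by Chinese remaindering goes back to Stockmeyer and Meyer [16]. In this section we control the distance $d$, and make no claim about the condition number of the square matrix.

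**Lemma 4.1** *Let $K$ and $R$ be powers of two with $K>m$, $K\ge\max_tb_t$ and $R\ge4K^3$. In time $R\,(K\log(RQ))^{\mathcal O(1)}$ one can construct $(N,I)$ with*
$$R\le M\le128K^4R,\qquad R^3Q\le N\le2^{12}K^6R^3Q,\qquad M^2<N,$$
*such that $d\ge(1-2/K)N/M$ if (4.1) has an integer solution, and $d\le2^{10}K^7N/M^2$ otherwise.*

*Proof* 1. *The index set.* Put
$$\gamma:=\frac1{4K},\qquad q:=16KR^2,\qquad L:=64K^4R .$$
Then $L\mid q$. Let $N$ be the least power of two with $N\ge2KLqQ$, and put $u:=N/q$. For $1\le t\le m$ define
$$v_t:=Q/b_t,\qquad F_t:=\{y:\|y-a_t/b_t\|\le1/(2b_t)\},\qquad G_t:=\{y:\operatorname{dist}(y,F_t)\le\gamma\}.$$
Note that $0<v_t<u$. We also set $v_0:=0$, $b_0:=1$ and $G_0:=\{y:\|y\|\ge\gamma\}$.

The set $B:=\{(R+1)j:0\le j<R\}$ meets all classes modulo $R$, and $B/q\subset[0,\gamma/4]$. For $0\le t\le m$ let
$$A_t:=\big\{c\in\mathbb Z_q:\ c\equiv tR/(2K^3)\ (\mathrm{mod}\ R),\quad\operatorname{dist}(-c/q,G_t)\le\gamma/4\big\}.$$
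Each $A_t$ has at most $q/R=16KR$ elements. We reserve the positions
$$Z:=B/q\ \cup\ \{c/q+i/b_t:\ 0\le t\le m,\ c\in A_t,\ 0\le i<b_t\}\subset\mathbb T,$$
of which there are at most $17K^3R\le L/(2K)$. Finally, let
$$I:=uB\ \cup\ \bigcup_{t=0}^m(uA_t+v_t)\ \cup\ \{jN/L:\ j\in\mathbb Z_L,\ \operatorname{dist}(j/L,Z)\ge1/L\}.$$
We call the indices in the last set *fillers*. Each point of $Z$ excludes at most two values of $j$, and there are fewer than $L$ other indices. Hence
$$(1-1/K)L\le M<2L.\tag{4.2}$$
The size and time bounds follow.

2. *Systems without a solution.* Let $0\le t\le m$ and $a/q\in G_t$. Choose $p\in B$ with $c:=p-a\equiv tR/(2K^3)\pmod R$. Then $c\in A_t$, and
$$v_t-au=(uc+v_t)-up\in I-I .$$
For $t\ge1$ this is property (B). For $t=0$ it gives (A), by symmetry.

For real $\theta$, let $x$ be an integer nearest to $\theta Q$. There is a $t$ with $x\equiv a_t\pmod{b_t}$, and then $\theta v_t\in F_t$. Lemma 2.1 yields $d\le N/q$. This is the required bound, because $M^2<4L^2=2^{10}K^7q$.

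3. *Systems with a solution $x$.* Choose $\sigma\equiv1\pmod q$ with $\|\sigma/N-x/Q\|\le q/N$. Multiplication by $\sigma$ fixes all multiples of $u$, including the fillers. For these indices $n$ we call $n/N$ the *ideal position*. For $n=uc+v_t$, the point $\sigma n/N$ lies within $Qq/N\le1/(2KL)$ of the ideal position $c/q+x/b_t\in Z$. We show that the ideal positions are separated by at least $1/L$.

For a pair involving a filler, this holds by definition. Two indices in $uB$, or in the same set $uA_t+v_t$, have ideal distance at least $R/q\ge1/L$.

Since $x$ solves (4.1), we have $\operatorname{dist}(x/b_t,G_t)\ge1/(2b_t)-\gamma\ge\gamma$ for $t\ge1$. Also $\operatorname{dist}(x/b_0,G_0)=\gamma$. Hence $\|c/q+x/b_t\|\ge3\gamma/4$ for all $c\in A_t$, and these positions are at least $\gamma/2\ge 1/L$ away from $B/q$.

It remains to consider the difference $y$ of two ideal positions belonging to $t\ne t'$. As $q/R$ is an integer,
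$$\frac qR\,y\equiv\frac{t-t'}{2K^3}+\frac i{b_tb_{t'}}\pmod1$$
for some integer $i$. The first term has absolute value between $1/(2K^3)$ and $1/(2K^2)$. The second is either an integer or at least $1/K^2$ away from all integers. Thus $\|(q/R)y\|\ge1/(2K^3)$, and so $\|y\|\ge R/(2K^3q)=2/L$.

Taking the errors into account and using (4.2), we obtain $d_\sigma/N\ge(1-1/K)/L\ge(1-1/K)^2/M$. □

**Theorem 4.2** *Assume SETH and fix $0<\varepsilon<1/2$. Consider the problem of distinguishing*
$$d\ge(1-\varepsilon)N/M\qquad\text{from}\qquad d\le N/M^{2-\varepsilon}$$
*on inputs with $M^2<N$.*

(a) *For no constant $c$ can a deterministic algorithm solve it in time $\mathcal O(N^{1-\varepsilon}M^c)$.*

(b) *For $0<\delta<1/4$, no deterministic algorithm solves it in time $\mathcal O(N^{1-3\delta-\varepsilon})$ on all inputs with $N^{\delta-\varepsilon}\le M\le N^{\delta+\varepsilon}$.*

*Proof* Fix a clause width $w$, and consider a formula with $r$ variables and $\mathcal O(r^w)$ distinct clauses. Put $s:=\lceil2\log_2r\rceil$, and divide the variables into $\lceil r/s\rceil$ groups of at most $s$ variables. For large $r$ we can assign distinct primes in $(2^s,2^{s+1})$ to the groups. Their product is $Q=2^{r+o(r)}$.

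An integer $x$ assigns to the group with prime $p$ the last binary digits of $x\bmod p$. By the Chinese remainder theorem, every assignment arises in this way. Whether a clause is satisfied depends only on $x$ modulo a product $b\le(4r^2)^w$ of at most $w$ of the primes. We forbid each residue modulo $b$ that violates the clause.

This gives, in polynomial time, a system (4.1) that is solvable exactly if the formula is satisfiable. We apply Lemma 4.1 with $K=r^{\mathcal O(w)}$ and $K\ge2/\varepsilon$. Whenever $R^\varepsilon\ge2^{10}K^7$, its two outcomes fall under the two cases of the theorem.

For (a), take $R:=K^{\lceil17/\varepsilon\rceil}$. Then $M$ is polynomial in $r$ and $N=2^{r+o(r)}$. The supposed algorithm would solve $w$-SAT in time $2^{(1-\varepsilon)r+o(r)}$.

For (b), take $R:=2^{\lceil\beta r\rceil}$ with $\beta:=\delta/(1-3\delta)<1$. Then
$$M=2^{\beta r+o(r)},\qquad N=2^{r/(1-3\delta)+o(r)},\qquad M=N^{\delta+o(1)}.$$
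The construction and the supposed algorithm together take time at most $2^{\max\{\beta,1-\varepsilon\}r+o(r)}$.

In both cases the coefficient of $r$ is smaller than one and independent of $w$. This contradicts SETH. □

Since a proposed parameter can be checked by sorting, the same bounds hold for *finding* a parameter with $d_\sigma>N/M^{2-\varepsilon}$ under the promise $d\ge(1-\varepsilon)N/M$.

**Remark 4.3** The index sets of Sections 3 and 4 do occur in [12, Algorithm 2.3]. Let $\mathbf x\in\mathbb C^{2N}$ be the indicator vector of $I\subset\{0,\dots,N-1\}$. It is nonnegative, so no cancellation occurs, and its periodization of length $N$ has support $I$. Since $M^2<N$, the algorithm solves a Vandermonde system at this level. Since $N/2\in I-I$, the sparsity has just increased. The doubling rule of [12, Theorem 4.2] is therefore unavailable, and a new parameter has to be computed.

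## 5 Parameter choice with guarantees

We now show that the exponents in Theorem 3.4 cannot be improved. Throughout this section, expectations refer to a uniformly random odd $\sigma\in\mathbb Z_N$.

Let $v\not\equiv0\pmod N$ be an odd multiple of $2^\mu$. Then $\sigma v$ is uniformly distributed on the $N/2^{\mu+1}$ odd multiples of $2^\mu$. An interval $[-y,y]$ contains at most $2y$ odd integers, so $\mathbb P(\|\sigma v/N\|\le x)\le4x$. This is the estimate behind multiply-shift hashing [4]. If $Y(x)$ denotes the number of pairs $k<l$ with $\|\sigma(n_k-n_l)/N\|\le x$, it follows that
$$\mathbb E\,Y(x)<2M^2x\qquad(x>0).\tag{5.1}$$
The next algorithm is the bitwise derandomization used by Raman [13] for that hash family.

**Algorithm 5.1** *(Computation of $\sigma$ by conditional expectations)*

**Input:** $N=2^J$ and an index set $I$ with $M$ elements.

1. Set $\sigma_1:=1$.
2. For $i=1,\dots,J-1$, choose $\sigma_{i+1}\in\{\sigma_i,\ \sigma_i+2^i\}$ to minimize
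$$\mathbb E\big[\,Y(1/(2M^2))\ \big|\ \sigma\equiv\sigma_{i+1}\ (\mathrm{mod}\ 2^{i+1})\,\big].$$

**Output:** $\sigma_J$.

**Theorem 5.2** *For every $(N,I)$ the following hold.*

(a) *Algorithm 5.1 returns a parameter with $d_\sigma\ge N/(2M^2)$. It uses $\mathcal O(M^2J)$ arithmetic operations on integers with $\mathcal O(J)$ bits.*

(b) *With probability at least $1/2$, a random odd parameter satisfies $\kappa(\sigma)\le\exp(C_1\sqrt M\log M)$, where $C_1$ is an absolute constant.*

*Proof* (a) The conditional expectation starts below one by (5.1) and never increases. At the end it is an integer, hence zero. Given $\sigma$ modulo $2^i$, the product $\sigma v$ is uniform on a residue class modulo $\gcd(2^iv,N)$. Once the power of two dividing each difference $v$ is known, each conditional probability therefore takes $\mathcal O(1)$ operations.

(b) 1. We use the second moment method for dilates, as in [1, 8]. The mean of $e(\sigma v/N)$ is $1$ for $v\equiv0$, is $-1$ for $v\equiv N/2$, and vanishes otherwise. Hence $\mathbb E|s_\nu|^2\le M\gcd(\nu,N)$.

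Put $\eta:=1-1/M$ and $S:=\sum_{\nu\ge1}\eta^\nu|s_\nu|/\nu$. Writing $\nu=2^ij$ with $j$ odd gives
$$\mathbb E\,S\le\sqrt M\sum_{i\ge0}2^{-i/2}\sum_{j\ge1}\frac{\eta^j}j\le4\sqrt M\log M .$$
By (5.1) and three applications of Markov's inequality, with probability at least $1/2$ we have
$$S\le24\sqrt M\log M,\qquad Y(1/(12M^2))=0,\qquad Y(1/M)\le12M .$$
Fix such a $\sigma$. By the last inequality, each arc of length $1/M$ contains at most $6\sqrt M$ of the points $\sigma n_k/N$.

2. Let $z_k:=e(\sigma n_k/N)$. For $|z|=1$ we have
$$\Big|\sum_l\log|z-\eta z_l|\Big|\le S,\qquad|z-\eta z_l|^2=M^{-2}+\eta|z-z_l|^2,$$
where the first relation follows from the power series of the logarithm. Using $|z-\eta z_k|\ge1/M$, with equality for $z=z_k$, and $\eta^{-(M-1)/2}<2$, we obtain
$$\prod_{l\ne k}|z-z_l|\le2M\mathrm e^S,\qquad\prod_{l\ne k}|z_k-z_l|\ge M\mathrm e^{-S-U_k},$$
where
$$U_k:=\frac12\sum_{l\ne k}\log\Big(1+\frac1{M^2|z_k-z_l|^2}\Big).$$
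Recall that $|z_k-z_l|\ge4\|\sigma(n_k-n_l)/N\|$. At most $12\sqrt M$ points lie within distance $1/M$ of $\sigma n_k/N$, and each contributes $\mathcal O(\log M)$ to $U_k$. For $j\ge1$, at most $12\sqrt M$ points have distance in $(j/M,(j+1)/M]$, and each contributes $\mathcal O(j^{-2})$. Thus $U_k=\mathcal O(\sqrt M\log M)$.

The $k$th Lagrange polynomial is bounded by $2\mathrm e^{2S+U_k}$ on the unit circle. By Parseval's identity, so is the Euclidean norm of its coefficient vector, which is the $k$th row of $\mathbf V_{M,M}(\sigma)^{-1}$. Since $\|\mathbf V_{M,M}(\sigma)\|_2\le M$, the assertion follows. □

As $d\le N/M$, Algorithm 5.1 approximates the optimal distance within a factor $2M$. By Theorem 3.4(a), a factor $M^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.

We close with the scope of these results and two open questions. The lower bounds are worst-case statements about rows in arithmetic progression, as used in [11, 12]. They do not exclude good behavior of the heuristics on typical supports, nor stable sparse FFT algorithms based on other row sets. For the distance, ETH leaves room for an improvement of Theorem 5.2(a) by a factor of order at most $\log M$, and we do not know whether any unbounded improvement is possible on $\varepsilon$-good inputs. For the condition number, our reduction uses random signs, and it remains open whether P ≠ NP alone rules out deterministic algorithms in Theorem 3.4(b).
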